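# Robust but Not Private: A Computational Separation for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator that tolerates enough corrupted records can be made differentially private, but the general transformation takes exponential time. We show that linear regression rules out a polynomial-time substitute. We study the designs on which least absolute deviations withstands adversarial labels. Under the randomized Exponential Time Hypothesis, efficient private estimators lose an almost polynomial factor against the exponential-time transformation. Under the Dense-versus-Random conjecture they lose $d^{1-\gamma}$ for every $\gamma>0$, which is essentially tight under label privacy. In particular, efficient regression with pure privacy needs nearly $d^2$ samples on designs where about $d$ suffice both for efficient label-robust estimation and for inefficient private estimation. The bounds hold at constant success probability and extend to approximate privacy when $\log(1/\delta)/\varepsilon\ge d^{\Omega(1)}$.

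## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) limits the effect of one record on the distribution of an estimate. Robustness limits the effect of many records on its value. With unlimited computation, robustness gives privacy: an estimator of $q$ parameters that tolerates about $(q+\log(1/\delta))/\varepsilon$ corrupted records can be made $(\varepsilon,\delta)$-DP with comparable error (Liu et al., 2022; Hopkins et al., 2023; Asi et al., 2023). Hopkins et al. make this transformation efficient for certain sum-of-squares estimators. These works leave open whether every efficient robust estimator has an equally good efficient private counterpart.

Liu, Jain, Kong, Oh and Suggala (2023) study a natural test case: linear regression in $d$ dimensions with corrupted labels. Here robustness is computationally easy. For error $\alpha$, the exponential-time High-dimensional Propose-Test-Release (HPTR) of Liu et al. (2022) needs
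$$\tilde O\Big(\frac d{\alpha^2}+\frac{d+\log(1/\delta)}{\varepsilon\alpha}\Big)$$
samples. The efficient algorithm of Liu et al. (2023) replaces the second term by $\kappa^{1/2}d\log(1/\delta)/(\varepsilon\alpha)$, where $\kappa$ is the condition number. They ask whether an efficient algorithm can match HPTR. Later work removed $\kappa$ without corruption but kept a product of $d$ and $\log(1/\delta)$ (Brown et al., 2024), or removed the product at the price of $d^2$ samples (Anderson et al., 2025).

We show that efficient robustness does not imply efficient privacy. Call a design *$s$-resilient* if it satisfies the nullspace property that lets least absolute deviations (LAD) correct $s$ adversarial labels.

**Theorem 1 (informal version of Theorems 4(a) and 5).** *Consider estimating one coefficient when $\log(1/\delta)/\varepsilon\ge d^{\Omega(1)}$. In exponential time, privacy is achievable on every $s$-resilient design with $s\ge C\log(1/\delta)/\varepsilon$. Under the randomized Exponential Time Hypothesis (ETH), no polynomial-time estimator achieves this, even if $s$ is larger by a factor $d^{1/(\log\log d)^c}$.*

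A standard conjecture about dense subgraphs determines the gap.

**Theorem 2 (informal version of Theorems 4(c) and 5).** *Assume the Dense-versus-Random conjecture and fix $\gamma>0$. On designs that tolerate a $d^{-\gamma}$ fraction of corrupted labels, the following sample sizes hold under label privacy, up to $d^\gamma$ and logarithmic factors.*

| Target | Sufficient in exponential time | Necessary and sufficient in polynomial time |
|---|---|---|
| One coefficient, $(\varepsilon,\delta)$ as in Theorem 1 | $d+\log(1/\delta)/\varepsilon$ | $d\log(1/\delta)/\varepsilon$ |
| Effects of one covariate on $d$ responses, $\delta=0$ | $d/\varepsilon$ | $d^2/\varepsilon$ |

The lower bound extends to ordinary regression, with one response and private covariates.

**Theorem 3 (informal version of Theorem 4(c) for full regression).** *On the same designs, with polynomially bounded entries and coefficients, $\tilde O(d^{1+\gamma}/\varepsilon)$ samples suffice to estimate all coefficients with pure DP. Under the same conjecture, polynomial time requires $d^{2-\gamma}/\varepsilon$ samples.*

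**Contributions.** To our knowledge, these are the first separations of efficient robustness from efficient privacy for a natural estimation problem that are not confined to black-box algorithms. The proof shows that any private estimator can be used to *certify* a property of the design, which a robust estimator may simply assume. We then prove that this certification is hard. The same reduction gives a conditional negative answer to the question of Liu et al. (2023) for Gaussian covariates with $\kappa=1$ and small $\delta$ (Corollary 3.3).

Section 2 defines the problem. Section 3 gives the reduction and the main theorems, and Section 4 constructs the hard designs. Section 5 sketches the analysis. All proofs are in the appendices.

## 2 Problem formulation and background

**Assumption 1 (linear model).** The design $X\in\mathbb R^{n\times d}$ has rows $x_i$. The labels are $y_i=W^{*\top}x_i+z_i\in\mathbb R^p$, where $\frac1n\sum_i\|z_i\|\le1$. The entries of $W^*$ are at most $R$ in absolute value, and those of $X$ at most $nR$.

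**Definition 2.1.** A matrix $X$ with independent columns is *$s$-resilient* if
$$\|(Xu)_E\|_1\le\tfrac14\|Xu\|_1\qquad\text{for all }u\in\mathbb R^d\text{ and all }E\subseteq[n]\text{ with }|E|\le s .$$
It is *$k$-fragile* if $Xu$ has at most $k$ nonzero entries for some $u\neq0$.

Both properties depend only on the column space. Repeating every row $m$ times multiplies integer values of $s$ and $k$ by $m$. A demand for more resilience is therefore a demand for proportionally more samples.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $U_1$ for the first row of $U$, and $\|U\|_X=\frac1n\sum_i\|U^\top x_i\|$. The symbol $\tilde O$ hides factors polylogarithmic in $n$ and $d$. For comparison, $n=\tilde\Omega(d)$ sub-Weibull covariates as in Liu et al. (2023) form an $\Omega(n)$-resilient design with high probability, and $\|\cdot\|_X$ is then equivalent to their error norm.

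**Background on DP.** An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(D)\in S)\le e^\varepsilon\mathbb P(M(D')\in S)+\delta$ for all events $S$ and all datasets $D,D'$ that differ in one record. It is *label private* if this holds whenever $D,D'$ differ only in one label $y_i$. As usual, privacy is required on all inputs, including those that violate our assumptions.

We consider two tasks, each with a parameter $L$.

* **Effect estimation.** The first covariate is scaled so that $|u_1|\le\|u\|_X$ for all $u$. The goal is a vector within distance $10$ of $W_1^*$. "Private" means label private. Put $L=\min\{p\log R,\log(1/\delta)\}$.
* **Full regression.** Here $p=1$ and we write $w^*$ for $W^*$. The goal is $\hat w$ with $\|\hat w-w^*\|_X\le10$. "Private" means DP. Put $L=\min\{d,\log(1/\delta)\}$.

An estimator is *accurate* if it meets the goal with probability at least $2/3$.

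**Definition 2.2.** A private estimator has *overhead* $g$ if, for all large $d$, it is accurate on every uncorrupted instance whose design is $(gL/\varepsilon)$-resilient.

Throughout, $\varepsilon\le1$, $0\le\delta\le\varepsilon^2/100$ and $R\ge(dp)^4$. All parameters are efficiently computable functions of $d$, with $p,1/\varepsilon,\log R\le{\rm poly}(d)$. The informal theorems take $R\ge1/\delta$ when $\delta>0$, and $R={\rm poly}(d)$ when $\delta=0$. An efficient algorithm runs in randomized polynomial time and reads real inputs to polynomially many bits. A *test* is an efficient algorithm with error probability $o(1)$.

Our worst-case assumptions are the randomized forms of ETH and Gap-ETH. Our average-case assumption is a weak form of the Dense-versus-Random conjecture (Bhaskara et al., 2010; Chlamtáč et al., 2012). Dhawan et al. (2023) give low-degree evidence for it.

**Assumption 2 (Dense versus Random).** For every fixed $\beta\in(0,1/3)$, no test accepts $G(r,r^{\beta-1})$ and rejects every $r$-vertex graph in which some set of at most $r^\beta$ vertices induces average degree at least $\log^2r$.

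### 2.1 Comparisons with the prior work

Georgiev and Hopkins (2022) observed that a private estimator with very small failure probability is robust. Hardness of robust estimation then transfers to private estimation. Anderson et al. (2025) and Adil et al. (2026) apply this argument to regression. It cannot separate the two notions, since it starts from a hard robust problem.

Linder et al. (2025), Steinke and Steinke (2025) and Brown et al. (2026) prove query lower bounds for privatizing a black-box function. Those bounds show that a multiplicative cost of about $\log(1/\delta)/\varepsilon$ is needed with few queries. They do not constrain an algorithm designed for a specific problem.

**Our technical innovations.** We first turn a private estimator into a test for resilience. Because privacy is a worst-case guarantee, the test is sound on every design, so worst-case hardness applies. We then prove that distinguishing fragile from resilient designs is as hard as approximating dense subgraphs. Mere absence of sparse vectors would not suffice here, because it does not give an efficient robust estimator.

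## 3 Robust versus private linear regression

### 3.1 Algorithm

The test generates its own regression problems on the given design and checks whether the estimator solves them.

> **Algorithm 1: A resilience test from a private estimator**
>
> **Input:** a rational $n\times d$ matrix with independent columns, and an effect estimator $M$.
>
> 1. Replace the columns by an orthogonal rational basis of their span, with norms in $[n,2n]$.
> 2. For each $j\in[d]$, move column $j$ to the front and call the result $X$. Repeat $O(\log d)$ times: draw $W$ uniformly from $[-R,R]^{d\times p}$, run $M(X,XW)$, and record whether the output is within $10$ of $W_1$.
> 3. Accept if, for every $j$, more than half of the runs succeed.

Its soundness follows from a packing argument in the style of Hardt and Talwar (2010).

**Lemma 3.1.** *Let $d$ be large and $L=\min\{p\log R,\log(1/\delta)\}$. Suppose that $u_1=\|u\|_\infty=1$ and that $Xu$ has at most $L/(2\varepsilon)$ nonzero entries. Let $W$ be uniform on $[-R,R]^{d\times p}$, and let the noise $Z$ be independent of $W$. Then every label private $M$ satisfies*
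$$\mathbb P\big(\|M(X,XW+Z)-W_1\|\le10\big)\le1/4 .$$

For full regression, we place the quantity to be learned in the covariates.

**Lemma 3.2.** *There is an absolute constant $C_0$ with the following property. Suppose an efficient DP estimator for full regression is accurate on $s$-resilient designs with $(C_0+1)n$ rows and $d=2D-1$ columns. Then there is a test on $n\times D$ matrices that accepts the $s$-resilient ones and rejects the $(10^{-5}L/\varepsilon)$-fragile ones.*

### 3.2 Analysis

**Theorem 4.** *Suppose $L/\varepsilon\ge d^\theta$ for a fixed $\theta>0$. For either task, no efficient private estimator has overhead $g$ in any of the following cases.*

* *(a) Randomized ETH holds and $g=d^{1/(\log\log d)^c}$, for an absolute constant $c$.*
* *(b) Randomized Gap-ETH holds and $g=d^{o(1)}$.*
* *(c) Assumption 2 holds and $g=d^{1-\gamma}$, for any fixed $\gamma\in(0,1)$. This remains true if accuracy is required only on designs that are also $d^{-\gamma}n$-resilient.*

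Part (c) gives the sample lower bounds in Theorems 2 and 3. Indeed, an $s$-resilient design has $n\ge s$. So no efficient private estimator is accurate on all $d^{-\gamma}n$-resilient designs with $n\ge d^{1-\gamma}L/\varepsilon$.

**Gaussian covariates.** Lemma 3.1 also applies to the model of Liu et al. (2023). The planted sparse vector conjecture implies the following statement, for which Mao and Wein (2021) give low-degree evidence. If $\beta>0$ is fixed, $2d\le n\le{\rm poly}(d)$ and $k\ge n^{3/2+\beta}/d$, then no test accepts a Gaussian $n\times d$ matrix and rejects all $k$-fragile matrices.

**Corollary 3.3.** *Assume this statement and fix $\gamma\in(0,1/2)$. Let $x_i\sim\mathcal N(0,I_d)$ and $z_i\sim\mathcal N(0,1)$ be independent, and let $R\ge1/\delta$. If*
$$2d\le n\le\big(d\log(1/\delta)/\varepsilon\big)^{2/3-\gamma},$$
*then no efficient label private estimator achieves $\|\hat w-w^*\|\le10$ with probability $1-o(1)$ for all $w^*\in[-R,R]^d$.*

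At $\varepsilon=1$ and $\delta=e^{-d}$, this is a lower bound of nearly $d^{4/3}$. HPTR needs $\tilde O(d)$ samples, whatever the size of $w^*$. So does the efficient estimator of Diakonikolas et al. (2019), which tolerates a constant fraction of corrupted covariates and labels.

### 3.3 Upper bounds

Let $q$ be the output dimension: $p$ for effect estimation and $d$ for full regression.

**Theorem 5.** *Let $X$ be $s$-resilient, and let $C$ be a large absolute constant.*

* *(a) For either task, LAD is efficient and is accurate even if $s$ labels are replaced adversarially.*
* *(b) For either task, there is a private estimator that is accurate with $s/8$ corrupted labels, provided*
$$s\ge C\min\{q+\log(1/\delta),\ q\log(nR)\}/\varepsilon .$$
*For effect estimation, $\log R$ may replace $\log(nR)$.*
* *(c) For effect estimation, $s=\tilde O(dp\log R/\varepsilon)$ suffices for an efficient private estimator with $\delta=0$ and $s/8$ corrupted labels. Without corruption, $s=\tilde O(d(p+\log(1/\delta))/\varepsilon)$ also suffices.*

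**Optimality.** For effect estimation with $L\ge p$, the overhead is $O(1)$ in exponential time and $\tilde O(d)$ in polynomial time. The exponent in Theorem 4(c) is therefore optimal.

**Remark 3.4.** In effect estimation, robustness and privacy concern the same changes to the data, namely changes of labels. The separation also holds when both concern arbitrary replacements of records. Attach a copy of $X$ to each record. A majority vote restores $X$, so LAD remains robust. Any DP estimator for such records is label private, so Theorem 4 applies. Theorem 5(b) also extends, as noted in its proof.

## 4 Hard designs from graphs

We use a real Tanner code (Tanner, 1981; Guruswami et al., 2008). Let $G$ be a graph on $[r]$ with $N$ edges, and let $H$ be a random $b\times r$ sign matrix with columns $h_1,\dots,h_r$. Define a space of edge labelings by
$$V(G,H)=\Big\{v\in\mathbb R^N:\ \sum_{j\sim i}v_{ij}h_j=0\ \text{ for every vertex }i\Big\}.$$
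The design has one row per edge, and its columns form a basis of $V(G,H)$. Put $b'=\lfloor c_0b/\log r\rfloor$, with $c_0$ from Fact B.2.

**Lemma 4.1.** *If some $t$ vertices span more than $bt$ edges, the design is $(bt+1)$-fragile. If every subgraph of minimum degree greater than $b'$ has more than $s$ edges, the design is $s$-resilient with probability $1-e^{-\Omega(b)}$.*

Known hardness results for dense subgraphs now give the following.

**Theorem 6.** *Let $k$ and $s$ be efficiently computable functions of the number of columns $d$, with $d^\theta\le k\le{\rm poly}(d)$ for a fixed $\theta\in(0,1)$. No test accepts all $s$-resilient matrices and rejects all $k$-fragile matrices in any of the following cases.*

* *(a) Randomized ETH holds and $s\le k\,d^{1/(\log\log d)^{c'}}$, for an absolute constant $c'$.*
* *(b) Randomized Gap-ETH holds and $s\le k\,d^{o(1)}$.*
* *(c) Assumption 2 holds and $s\le k\,d^{1-\gamma}$, for a fixed $\gamma\in(0,1)$. Here the test need only accept the $\max\{s,d^{-\gamma}n\}$-resilient matrices.*

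## 5 Sketch of the main ideas in the analysis

On a fragile design, one direction of the parameter affects only $k$ labels. A non-private estimator can read that direction from those labels. A private estimator can extract only about $k\varepsilon$ nats about it, as long as $k\varepsilon$ is well below $\log(1/\delta)$. Success on a randomly drawn parameter therefore shows that the design is not fragile.

In the graph construction, each vertex imposes $b$ equations. A small dense subgraph has more edges than equations, so it supports a sparse vector. Now suppose that no small subgraph is dense. Then any small edge set can be distributed among its endpoints with few edges per vertex. The local equations force those edges to carry little of the mass at each vertex, and summing over vertices gives resilience.

With one response and a polynomial range, a single direction carries only $O(\log d)$ bits. For full regression we arrange that every good fit correlates with a random vector $\phi$ hidden in the covariates. On a fragile design, a random shear makes all but $k$ records nearly independent of $\phi$. Finding a vector correlated with $\phi$ then requires $k\varepsilon=\Omega(d)$ under pure DP.

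## 6 Discussion

The test in propose-test-release protects privacy when the statistical assumptions fail. Our reduction shows that every private regression estimator implicitly performs such a test. This test can be much harder than robust estimation.

The results have three limits.

* They require $L/\varepsilon\ge d^{\Omega(1)}$, so they say nothing about constant $\varepsilon$ with $\delta=1/{\rm poly}(d)$.
* The designs in Theorem 4 need not satisfy a sub-Weibull bound with constant parameters. For Gaussian designs we prove only Corollary 3.3, which needs a separate conjecture and $R\ge1/\delta$.
* The hard instances for full regression have noise that depends on the design, and we do not prove a matching efficient upper bound for that task.

## Appendix A. Related work

**Certifying a design.** The link between nullspace conditions and $\ell_1$ decoding is classical (Candès and Tao, 2005; Foucart and Rauhut, 2013). Tillmann and Pfetsch (2014) prove that computing the nullspace constant exactly is hard. Koiran and Zouzias (2014) relate certification of restricted isometries to hidden cliques. Chen and d'Orsi (2022) show that a spreadness condition used in robust regression is hard to certify. Hardt and Moitra (2013) and Bhattiprolu et al. (2025) prove hardness for robust subspace recovery and for finding sparse vectors. Theorem 6 combines an exactly sparse vector on one side with $\ell_1$ decodability on the other, across a large gap. Applebaum et al. (2010) earlier used a dense substructure to hide a linear dependency.

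**Computation in private estimation.** Chen et al. (2026) study computational tradeoffs in private Bayesian estimation. Afzali et al. (2026) study private black-box evaluation of vector-valued functions.

## Appendix B. Preliminaries

**Fact B.1 (group privacy).** If $D,D'$ are joined by at most $k$ neighboring steps, then $\mathbb P(M(D)\in S)\le e^{k\varepsilon}(\mathbb P(M(D')\in S)+\delta/\varepsilon)$. Our conventions give $\delta/\varepsilon\le0.1\sqrt\delta\le0.1e^{-L/2}$.

**Fact B.2** (Foucart and Rauhut, 2013, Chapters 6 and 9). There is $c_0>0$ such that a random $b\times r$ sign matrix $H$, with $b\le r$, satisfies the following with probability $1-e^{-\Omega(b)}$. For all $v\in\ker H$ and all $|S|\le c_0b/\log r$, we have $\|v_S\|_1\le\|v\|_1/8$.

**Fact B.3** (standard concentration; see Vershynin, 2018). There is an integer $C_0\ge256$ such that a standard Gaussian $n'\times D$ matrix $B$ with $n'\ge C_0D$ satisfies, with probability $1-e^{-\Omega(D)}$,
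$$\tfrac12n'\|v\|\le\|Bv\|_1\le n'\|v\|,\qquad\|Bv\|\le2\sqrt{n'}\|v\|\qquad\text{for all }v.$$
Also, a uniform unit vector $\phi\in\mathbb R^D$ satisfies $\mathbb P(\phi_1\ge t)\le e^{-Dt^2/2}$ for $t\ge0$.

**Fact B.4** (Manurangsi, 2017). Given an $r$-vertex graph and an integer $t$, consider distinguishing the case that it has a $t$-clique from the case that every $t$ vertices span at most $\mu\binom t2$ edges. Under ETH this is impossible in polynomial time for $\mu=r^{-1/(\log\log r)^{c_M}}$, where $c_M$ is an absolute constant. Under Gap-ETH it is impossible for every $\mu=r^{-o(1)}$. The randomized hypotheses exclude randomized algorithms.

We also use an elementary bound. Shifting the uniform law on $[-\rho,\rho]^m$ by a vector $a$ changes it by at most $\|a\|_1/(2\rho)$ in total variation.

Our reductions draw continuous random variables. The estimator reads only polynomially many bits of each resulting entry, and these bits can be sampled efficiently with negligible total variation error.

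## Appendix C. Proofs for the hard designs

### C.1 Proof of Lemma 4.1

For the first claim, choose $bt+1$ edges among the $t$ vertices. Vectors supported on these edges are subject to at most $bt$ nontrivial homogeneous equations. Hence a nonzero solution exists.

For the second claim, condition on the event in Fact B.2. Let $F$ be a set of at most $s$ edges. Every subgraph of $F$ has a vertex of degree at most $b'$. Repeatedly remove such a vertex and assign its remaining edges to it. This partitions $F$ into sets $F_i$, where $F_i$ consists of at most $b'$ edges incident to $i$.

Fix $v\in V(G,H)$. The vector $(v_{ij})_{j\sim i}$, padded with zeros, lies in $\ker H$. Therefore
$$\|v_F\|_1=\sum_i\|v_{F_i}\|_1\le\frac18\sum_i\sum_{j\sim i}|v_{ij}|=\frac14\|v\|_1.\qquad\blacksquare$$

### C.2 Proof of Theorem 6

**Parts (a) and (b).** Take an instance $(G,t)$ of Fact B.4, with $r$ large and $1/r\le\mu\le\log^{-4}r$. If $t\le\log^2r$, graphs in the sparse case have no edges, so the instance is trivial. Otherwise set $b=\lfloor t/4\rfloor$. Then $b'=\Omega(t/\log r)$, and hence $b'^2\ge\mu t^2$.

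A $t$-clique has more than $bt$ edges. In that case the design is $k_0$-fragile for $k_0=t^2$.

In the sparse case, consider a subgraph on $v$ vertices with minimum degree greater than $b'$. It has $v>b'$ and more than $vb'/2$ edges.

* If $v\le t$, it has at most $\mu t^2/2\le b'^2/2$ edges, a contradiction.
* If $v>t$, averaging over its $t$-subsets shows that it has at most $\mu v^2/2$ edges. Thus $v>b'/\mu$, and it has more than $b'^2/(2\mu)$ edges.

By Lemma 4.1, with probability $1-o(1)$ the design is $s_0$-resilient for $s_0=\lfloor b'^2/(2\mu)\rfloor\le r^3$.

Put $d=\lceil r^{3/\theta}\rceil$. Pad the design to $d$ columns by taking its direct sum with an identity matrix whose rows are each repeated $4r^3$ times. This preserves both properties. Since $k\ge r^3\ge k_0$, we may then repeat every row $m=\lfloor k/k_0\rfloor\ge k/(2k_0)$ times. The result has polynomial size. It is $k$-fragile in the clique case and $\Omega(k/(\mu\log^2r))$-resilient in the sparse case.

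For (a), take $\mu$ from Fact B.4 and $c'=c_M+1$. For (b), take $1/\mu=\max\{1,s/k\}\log^4r=r^{o(1)}$. In both cases the resilience is at least $s$ for large $r$. A test would thus contradict Fact B.4.

**Part (c).** Let $\beta=\min\{\gamma/6,\theta/3\}$ and $b=\lfloor(\log^2r)/3\rfloor$, so that $b'\ge3$ for large $r$. Reject the input graph unless $r^{1+\beta}/4\le N\le r^{1+\beta}$. The random graph passes this check with probability $1-o(1)$. For a graph that passes, the design has $d$ columns, where
$$r\le N-br\le d\le r^{1+\beta}.$$

If the graph has the dense subgraph of Assumption 2, Lemma 4.1 makes the design $k_0$-fragile for $k_0=\lfloor r^{2\beta}\rfloor\le k$.

In $G(r,r^{\beta-1})$, the probability that some $v$ vertices span at least $2v$ edges is at most
$$\Big(\frac{er}v\Big)^v\Big(\frac{ev\,r^{\beta-1}}4\Big)^{2v}\le(2v\,r^{2\beta-1})^v .$$
The sum over $v\le r^{1-2\beta}/4$ is $o(1)$. So, with probability $1-o(1)$, every subgraph of minimum degree at least four has more than $r^{1-2\beta}/2$ edges. Lemma 4.1 then gives $s_0$-resilience for an integer $s_0\ge r^{1-2\beta}/4$.

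Repeat every row $m=\lfloor k/k_0\rfloor$ times, so that $n=mN$. The dense case becomes $k$-fragile. In the random case the resilience is $ms_0$, and for large $r$,
$$ms_0\ge kr^{1-4\beta}/8\ge kd^{1-\gamma},\qquad ms_0/n\ge r^{-3\beta}/4\ge d^{-\gamma}.$$
A test would thus contradict Assumption 2. $\blacksquare$

## Appendix D. Proofs of the lower bounds

### D.1 Proof of Lemma 3.1

Let $\rho=R/(10dp)$, and draw $t$ uniformly from $[-\rho,\rho]^p$, independently of $W$ and $Z$. Put $W'=W+ut^\top$. Its law is within total variation distance $dp\rho/(2R)=0.05$ of the law of $W$. It therefore suffices to bound the success probability for $W'$ by $0.2$.

The label matrices $XW'+Z$ and $XW+Z$ differ in at most $L/(2\varepsilon)$ rows, and $W_1'=W_1+t$. Apply Fact B.1 conditionally on $W,Z,t$, and then average:
$$\mathbb P\big(\|M(X,XW'+Z)-W_1'\|\le10\big)\le e^{L/2}\,\mathbb P\big(\|M(X,XW+Z)-W_1-t\|\le10\big)+0.1 .$$
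On the right, $M(X,XW+Z)-W_1$ is independent of $t$. Since $R\ge(dp)^4$ and $d$ is large, that probability is at most
$$(10/\rho)^p=(100dp/R)^p\le0.1R^{-p/2}\le0.1e^{-L/2}.\qquad\blacksquare$$

### D.2 Proof of Lemma 3.2

**Step 1: The experiment.** Put $n'=C_0n$ and $\bar n=n+n'$. Replace the input columns by an orthogonal rational basis with norms in $[20\bar n,40\bar n]$. For each choice of a first column, write the resulting matrix as $A=[a,A']$. Independently draw:

* a uniform unit vector $\phi\in\mathbb R^D$;
* a matrix $\Psi$ uniform on $[-10D^2,10D^2]^{(D-1)\times D}$;
* a standard Gaussian $n'\times D$ matrix $B$.

Run the estimator on
$$X=\begin{pmatrix}A'&a\phi^\top+A'\Psi\\0&B\end{pmatrix},\qquad y=\begin{pmatrix}a\\0\end{pmatrix}.$$
Let $\hat w''$ be the last $D$ coordinates of its output. Call the run a success if $\phi^\top\hat w''\ge1/2$ and $\|\hat w''\|\le41$. The test makes $O(\log D)$ runs for each choice of first column. It accepts if every choice yields a majority of successes.

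**Step 2: Resilient inputs.** Condition on the event in Fact B.3, which applies because $n\ge D$. For $|E|\le n\le n'/256$,
$$\|(Bv)_E\|_1\le2\sqrt{nn'}\|v\|\le n'\|v\|/8\le\|Bv\|_1/4 .$$
Since $s\le n$, the matrix $B$ is $s$-resilient. For $w=(w',w'')$ we have
$$Xw=(Av,\ Bw''),\qquad v=(\phi^\top w'',\ w'+\Psi w'').$$
Thus $X$ has independent columns. Adding the inequalities for the two blocks shows that it is $s$-resilient.

Take $w^*=(-\Psi\phi,\phi)$. Then $y-Xw^*=(0,-B\phi)$ has $\ell_1$ norm at most $\bar n$. The entries of $w^*$ are $O(D^3)$ and those of $X$ are $O(\bar nD^3)$. Since $R\ge d^4$, Assumption 1 holds.

With probability at least $2/3$, we therefore have $\|X(\hat w-w^*)\|_1\le10\bar n$. Because $\|Av\|_1\ge20\bar n|v_1|$, the top block gives $|\phi^\top\hat w''-1|\le1/2$. Because $\bar n\le2n'$, the bottom block gives $\|\hat w''-\phi\|\le40$. Each run thus succeeds with probability at least $2/3-o(1)$.

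**Step 3: Fragile inputs.** Put $k=10^{-5}L/\varepsilon$. For some choice of first column, there is $u=(1,u')$ with $\|u\|_\infty=1$ such that $Au$ has at most $k$ nonzero entries.

Replace $\Psi$ by $\Psi_0+u'\phi^\top$, where $\Psi_0$ has the original uniform law and is independent of $\phi$ and $B$. This changes the experiment by at most $0.05$ in total variation. The top right block of $X$ becomes
$$(Au)\phi^\top+A'\Psi_0 .$$
Dropping the first term changes at most $k$ records and leaves a dataset independent of $\phi$.

Success requires the normalized output to have inner product at least $1/82$ with $\phi$. By Fact B.3, an output independent of $\phi$ succeeds with probability at most $e^{-D/13448}$. Since $k\varepsilon\le\min\{2D\cdot10^{-5},L/2\}$, Fact B.1 bounds the original success probability by
$$0.05+e^{2D\cdot10^{-5}-D/13448}+0.1\le1/4$$
for large $D$. Hoeffding's inequality and a union bound over the $D$ columns finish the proof. $\blacksquare$

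### D.3 Proof of Theorem 4

Suppose an efficient private estimator has overhead $g$, and put $s=gL/\varepsilon$.

For effect estimation, run Algorithm 1. Its first step is exact Gram–Schmidt orthogonalization followed by scaling with powers of two. The resulting matrices satisfy $\|u\|_X\ge\|u\|\ge|u_1|$ and have entries at most $2n$.

If the input is $s$-resilient, every run is a valid instance and succeeds with probability at least $2/3$. Suppose instead that it is $k$-fragile for $k=L/(2\varepsilon)$. Choose $j$ to be a largest coordinate, in absolute value, of a vector witnessing fragility in the new basis. By Lemma 3.1, the runs for this $j$ succeed with probability at most $1/4$. Algorithm 1 is therefore a test with $s/k=2g$.

For full regression, Lemma 3.2 gives a test with $s/k=10^5g$. It changes the numbers of rows and columns only by constant factors.

In both cases $d^{\theta/2}\le k\le{\rm poly}(d)$ for large $d$, where we may assume $\theta<1$. These tests contradict Theorem 6. To absorb the constant factors, take $c=c'+1$ in (a) and apply Theorem 6(c) with $\gamma/2$. The extra resilience in (c) passes through both reductions, up to the factor $C_0+1$ in the number of rows. $\blacksquare$

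### D.4 Proof of Corollary 3.3

Given $X$, repeatedly draw $w^*$ uniformly from $[-R,R]^d$ together with fresh Gaussian noise, and run the estimator. Accept if most of $O(\log d)$ runs have error at most $10$.

By Markov's inequality, a Gaussian $X$ has conditional success probability at least $2/3$ with probability $1-o(1)$. So the test accepts it.

Now let $X$ be $k$-fragile for $k=\log(1/\delta)/(2\varepsilon)$. Apply Lemma 3.1 to a largest coordinate of a witnessing vector. Each run succeeds with probability at most $1/4$, so the test rejects. The bound on $n$ gives $k\ge n^{3/2+\gamma}/d$ for large $d$, contradicting the assumed statement. $\blacksquare$

## Appendix E. Proof of Theorem 5

### E.1 Least absolute deviations

For a standard Gaussian $\xi\in\mathbb R^p$, the expectation $\mathbb E|\langle a,\xi\rangle|$ is proportional to $\|a\|$. Applying resilience to $U\xi$ and averaging gives
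$$\sum_{i\in E}\|U^\top x_i\|\le\frac n4\|U\|_X\qquad(|E|\le s).\tag{1}$$
For effect estimation, the same averaging gives $\|U_1\|\le\|U\|_X$.

Let $\ell(W)=\sum_i\|y_i-W^\top x_i\|$, and let $E$ be the set of corrupted labels. The triangle inequality and (1) yield
$$\ell(W^*+U)-\ell(W^*)\ge\sum_{i\notin E}\big(\|U^\top x_i\|-2\|z_i\|\big)-\sum_{i\in E}\|U^\top x_i\|\ge\frac n2\|U\|_X-2n.\tag{2}$$
Minimizing the convex function $\ell$ to additive error $n$ therefore gives $\|U\|_X\le6$. $\blacksquare$

### E.2 The inefficient private estimator

We use the restricted exponential mechanism of Brown et al. (2021) and Hopkins et al. (2023). Define a score as follows.

* For full regression, ${\rm sc}(w)$ is the least $|E|$ such that $\sum_{i\notin E}|y_i-x_i^\top w|\le2n$.
* For effect estimation, ${\rm sc}(t)$ is the least $|E|$ such that some $W$ with $\|W_1-t\|\le1$ has $\sum_{i\notin E}\|y_i-W^\top x_i\|\le n$.

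Replacing one record changes either score by at most one. For Remark 3.4, also require the records outside $E$ to carry the same design.

Put $m=\lfloor s/8\rfloor$. On a valid instance, every point within distance $1$ of the target, in the task's norm, has score at most $m$. By (1), every point with score at most $7m$ is within distance $4$.

**Pure DP.** Sample from $[-2R,2R]^q$ with density proportional to $e^{-\varepsilon\,{\rm sc}/2}$. This is $\varepsilon$-DP. The unit ball around the target contains a cube of half-width $p^{-1/2}$ for effect estimation, or $1/(dnR)$ for full regression. The failure probability is thus at most $R^{O(p)}e^{-3\varepsilon m}$ or $(nR)^{O(d)}e^{-3\varepsilon m}$, respectively.

**Approximate DP.** Let $V_j$ be the volume of $\{{\rm sc}\le j\}$. Let $h$ be the largest $j\in\{0,\dots,m\}$ for which
$$0<V_{6m+j}\le4^qV_{2m-j}<\infty,$$
with $h=-1$ if there is none. Level sets on neighboring datasets interleave, so $h$ has sensitivity one.

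Abort unless $h+{\rm Lap}(2/\varepsilon)\ge m/2$, and also abort if $h=-1$. Otherwise sample with density proportional to $e^{-\varepsilon\,{\rm sc}/8}\mathbf 1\{{\rm sc}\le6m\}$. A valid instance has $h=m$, so the estimator is accurate.

To check privacy, take two neighboring datasets. If either has $h=-1$, both have $h\le0$, and both abort except with probability $e^{-\varepsilon m/4}\le\delta$.

Otherwise, both sampling distributions give their shell $\{{\rm sc}=6m\}$ mass at most $4^qe^{-\varepsilon m/2}\le\delta$. Off its shell, each unnormalized density is at most $e^{\varepsilon/8}$ times the other. The normalizers therefore differ by at most a factor $e^{\varepsilon/8}/(1-\delta)$. Since $e^{\varepsilon/4}/(1-\delta)\le e^{\varepsilon/2}$, the sampling step satisfies the $(\varepsilon/2,\delta)$ privacy inequality. Composing it with the Laplace test proves the claim. $\blacksquare$

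### E.3 The efficient label private estimator

We combine residual clipping, as in Liu et al. (2023), with the convex exponential mechanism of Bassily et al. (2014). For a convex loss of sensitivity $\Delta$ on a convex body in $\mathbb R^m$, that mechanism is $\varepsilon_0$-DP. Its excess loss is $O(\Delta(m+\log(1/\zeta))/\varepsilon_0)$ with probability $1-\zeta$. It has a polynomial-time implementation when the body is polynomially well rounded and the log-density is polynomially Lipschitz.

**Step 1: Refinement.** Abort if $X$ has dependent columns. Suppose $\|W^{(t)}-W^*\|_X\le\rho$ for a known $\rho\ge8$. Clip the residuals $y_i-W^{(t)\top}x_i$ to norm $\Theta=4\rho n/s$, and call the results $e_i$. At most $(\rho+1)n/\Theta\le s/2$ uncorrupted residuals are changed.

Apply the mechanism to $\sum_i\|e_i-U^\top x_i\|$ on the body $\{\|U\|_X\le\rho\}$. The label sensitivity is $2\Theta$. After orthogonalizing $X$ and rescaling by $\rho$, the conditions for polynomial time hold.

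Use $T$ rounds, each with budget $\varepsilon/(2T)$ and failure probability $1/(10T)$, and update $W^{(t+1)}=W^{(t)}+U$. At most $s$ residuals are corrupted or clipped, so (2) gives
$$\|W^{(t+1)}-W^*\|_X\le4+O\Big(\frac{\rho\,T(dp+\log T)}{s\varepsilon}\Big)\le4+\frac\rho2,$$
provided $s\ge CT(dp+\log T)/\varepsilon$. From $W^{(0)}=0$ and $\rho=d\sqrt p\,nR^2$, the error reaches $10$ in $T=O(\log(nR))$ rounds. This proves the first claim.

**Step 2: A starting point independent of $R$.** Suppose the labels are uncorrupted. We extract $J=O(\log(1/\delta)/\varepsilon)$ disjoint sets of $d$ rows, where $Jd\le s$. At each stage, choose a basis among the remaining rows that expresses all of them with coefficients in $[-2,2]$. Such a basis can be found in polynomial time (Awerbuch and Kleinberg, 2008). This selection depends only on $X$. Abort if the remaining rows fail to span $\mathbb R^d$, which cannot happen on a resilient design.

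Interpolate the labels on each chosen basis. The error $U$ of an interpolant satisfies $\|U^\top x_i\|\le2n$ on every row remaining at that stage. By (1), $\|U\|_X\le3n$. Hence every entry of $XU$ is at most $3n^2$ in absolute value.

Round the $J$ matrices of fitted values to a common, randomly shifted grid of width $600n^3p$. With probability at least $0.99$, they all lie in the cell containing $XW^*$. One label affects at most one of them. The stability-based histogram (Karwa and Vadhan, 2018) is $(\varepsilon/2,\delta)$-DP, and it releases a unanimous cell with probability at least $0.99$ for this choice of $J$.

Linear programming now finds $W^{(0)}$ with $XW^{(0)}$ in the released cell. Its error is ${\rm poly}(n,p)$, so Step 1 needs only $T=O(\log(np))$ rounds. This proves the second claim. $\blacksquare$
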